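# Distributed Computation of Connected Local Clusters from Every Seed

Claude

*Autonomous unpublished manuscript*

## Abstract

A local cluster of a node $s$ is a set of low conductance around $s$. Random walk methods find one when $s$ is a typical member of a good set, but they promise nothing for a prescribed $s$. We ask whether a quadratic guarantee is possible for *every* seed, when the cluster must be connected and contain the seed.

Consider a simple unweighted network with $n$ nodes, $m$ edges and diameter $D$. Let $\phi$ be the least conductance of a connected set that contains $s$ and has volume at most $k\le m$. For any fixed $\varepsilon>0$, we give a CONGEST algorithm that finds, with high probability, a connected set containing $s$ of volume at most $(1+\varepsilon)k$ and conductance $\tilde O(\sqrt\phi)$. It takes $n^{o(1)}(D+\sqrt n)$ rounds, and $\tilde O(D+\sqrt n)$ rounds when $k\le n$. The output is a union of PageRank clusters grown from many different sources.

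We show that $\tilde\Omega(\sqrt n)$ rounds are necessary, even in unweighted networks with $D=O(\log n)$ and target conductance $1/\operatorname{polylog} n$. We also show that it is NP-hard to distinguish $\phi\le\delta$ from $\phi\ge 1/3$, for every constant $\delta>0$. Finally, for $k\le m/(C\log n)$, we give a centralized $O(\log^3 n)$-approximation whose output has volume $O(k\log n)$.

## 1 Introduction

The conductance of a network describes its worst bottleneck. An individual node often needs something more specific: a region to which it belongs, which can communicate internally, and which has few links to the outside.

Das Sarma, Molla and Pandurangan [1] brought this question into distributed computing. They ask for a *local cluster*, a set containing a given node $s$ whose conductance is within a quadratic factor of the best set containing $s$. Their algorithm runs random walks from $s$ and sweeps the resulting distribution, in $\tilde O(n+1/\phi)$ rounds. The definition refers to an arbitrary given node. However, the sweep theorem behind the algorithm applies to a node chosen *at random* from the target set.

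To ask for a guarantee at every seed, one must first tie the set to the seed. Conductance is the same on both sides of a cut, so without a volume bound the optimum does not depend on $s$. With a volume bound alone, one can take a good set anywhere in the network and add $s$ to it, paying only the degree of $s$. We therefore require the cluster to be connected.

In this paper we determine the round complexity of this problem up to a factor $n^{o(1)}$ on networks of diameter at most $\sqrt n$. For volume bounds up to $n$, we determine it up to polylogarithmic factors. The answer is $\sqrt n$. A prescribed seed is thus much harder than a typical one, for which $\tilde O(D+1/\phi)$ rounds suffice to find a sparse cut [2].

Our approach has two parts. First we show that any set $S$ of conductance $\phi$ can be covered *entirely* by small connected PageRank clusters whose boundaries total $\tilde O(\sqrt\phi)\operatorname{vol}(S)$. These clusters come from different sources and different reset probabilities, yet polylogarithmically many PageRank computations produce all of them. Second, we select a connected family of clusters that has small total boundary and covers a large volume. This is a node-weighted Steiner problem, for which we give a distributed approximation algorithm.

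### 1.1 Model and Definitions

#### 1.1.1 Distributed Computing Model

The network is a simple, connected, unweighted graph $G=(V,E)$ with $n$ nodes, $m$ edges and diameter $D$. Nodes have distinct identifiers and initially know only their neighbors. We use the CONGEST model, in which each edge carries $O(\log n)$ bits in each direction per synchronous round. A set is output when every node knows whether it is a member. Our local computations take polynomial time.

The notations $\tilde O$ and $\tilde\Omega$ hide polylogarithmic factors in $n$. "With high probability" (w.h.p.) means with probability $1-n^{-c}$ for any desired constant $c$. The letter $C$ denotes sufficiently large constants.

#### 1.1.2 Definitions

Write $d_v$ for the degree of $v$, $\operatorname{vol}(S)=\sum_{v\in S}d_v$, and $\partial S$ for the number of edges leaving $S$.

**Definition 1.1 (Conductance).** For nonempty $S$, let $\phi(S)=\partial S/\operatorname{vol}(S)$.

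This is the conductance of the cut when $\operatorname{vol}(S)\le m$. It is within a factor 3 of that conductance when $\operatorname{vol}(S)\le 3m/2$.

**Definition 1.2 (Local Conductance).** For $k\ge d_s$, let
$$\phi_s(k)=\min\{\phi(S): s\in S,\ G[S]\text{ is connected},\ \operatorname{vol}(S)\le k\}.$$

For $k\le m$ we have $1/k\le\phi_s(k)\le1$.

### 1.2 Problem Statement and Our Results

#### 1.2.1 Problem Statement

Given $s$ and $k$, we want a connected set containing $s$, of volume not much more than $k$, whose conductance is $\tilde O(\sqrt{\phi_s(k)})$.

#### 1.2.2 Our Results

**Theorem 1.3** (cf. Section 4). *Fix $0<\varepsilon\le1/2$. Given $s$ and $k$ with $d_s\le k\le m$, the algorithm LocalCluster outputs w.h.p. a connected set $S\ni s$ with*
$$\operatorname{vol}(S)\le(1+\varepsilon)k,\qquad \phi(S)=O\big(\sqrt{\phi_s(k)}\,\log^{4.5}n\big).$$
*It takes $\min\{\tilde O(D+\sqrt n+\sqrt k),\ n^{o(1)}(D+\sqrt n)\}$ rounds. Moreover:*

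1. *In the same time, all nodes $v$ with $d_v\le k$ obtain w.h.p. estimates $\psi_v$ with $\phi_v((1+\varepsilon)k)\le\psi_v=O(\sqrt{\phi_v(k)}\log^{4.5}n)$.*
2. *If a bound $\phi\ge\phi_s(k)$ is supplied, a cluster as above with conductance $O(\sqrt\phi\log^{4.5}n)$ is found in $\tilde O(D+\sqrt n+1/\sqrt\phi)$ rounds.*

The term $\sqrt n$ is unavoidable, even for much weaker guarantees.

**Theorem 1.4** (cf. Section 5.1). *Let $0<\phi<1/4$ and $\beta\ge1$ satisfy $\phi n/\beta\ge C\log^2n$. There are $k\le n$ and a family of simple unweighted $n$-node networks of diameter $O(\log n)$ on which distinguishing $\phi_s(k)\le\phi$ from $\phi_s(\beta k)\ge1/4$, with probability $2/3$, takes $\Omega(\sqrt{\phi n/\beta}/\log^2n)$ rounds.*

The logarithmic factors in the conductance guarantee cannot all be removed by an algorithm with polynomial-time computation, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This contrasts with the global problem, where Cheeger's inequality gives $O(\sqrt\phi)$.

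**Theorem 1.5** (cf. Section 5.2). *For every constant $0<\delta<1/3$, given a simple unweighted graph, a node $s$ and $k\le\sqrt m$, it is NP-hard to distinguish $\phi_s(k)\le\delta$ from $\phi_s(m)\ge1/3$.*

In the centralized setting, the square root can be avoided at the price of a larger volume.

**Theorem 1.6** (cf. Section 4.3). *For $d_s\le k\le m/(C\log n)$, a randomized polynomial-time algorithm finds w.h.p. a connected $S\ni s$ with $\operatorname{vol}(S)=O(k\log n)$ and $\phi(S)=O(\phi_s(k)\log^3n)$.*

### 1.3 Outline of This Paper

Section 2 constructs the PageRank cover. Section 3 solves the Steiner problem. Section 4 combines the two, Section 5 proves the lower bounds, and Section 6 lists open problems.

### 1.4 Related Work

Local clustering by random walks is due to Spielman and Teng [3]. It was improved using PageRank [4] and evolving sets [5], and the PageRank method has recently been accelerated further [6]. These guarantees hold for a constant fraction of the target set, taken as seeds.

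In CONGEST, Kuhn and Molla [2] removed the term $n$ from the running time of [1]. Maus and de Vos [7] estimate the global conductance up to a quadratic loss in $O(\log^2n/\phi)$ rounds. They point out that the $\tilde\Omega(\sqrt n)$ bound of [1] uses edge weights and only concerns deciding whether $\phi=0$. Theorem 1.4 needs neither weights nor polynomially small conductance.

Lin et al. [8] study the minimum conductance of a connected set containing a query vertex, without a volume bound. They consider the hardness of the exact problem, give heuristics, and leave approximation guarantees for future work. Duan and Xu [9] study minimum cuts that keep given terminals connected. We know of no earlier approximation guarantee for $\phi_s(k)$, centralized or distributed.

Several of our tools have known origins. The first inequality of Lemma 2.1 is an averaged form of the sweep bound in [4]. The second adapts an entropy argument for random walks [10, 11]. Identifying a dominant source by random signs is a sketching idea [12].

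Node-weighted Steiner problems with budgets or quotas have sequential logarithmic approximations [13, 14]. Section 3 combines the spiders of Klein and Ravi [15], cluster merging as in [16], and random selection as in parallel set cover [17]. Our round lower bound uses the simulation method of [18, 19]. The recursive coverage construction in Section 5.2 is in the spirit of the hardness result of Kortsarz and Nutov [20] for budgeted trees.

## 2 Covering a Set using PageRank

Throughout, $\eta=\varepsilon/6$, and hidden constants may depend on $\eta$.

Let $P$ be the transition matrix of the simple random walk. For $i\ge0$, put $\alpha=2^{-i}$ and $t_i=2^i-1$. The personalized PageRank vectors with reset probability $\alpha$ are the rows of
$$R_i=\alpha\big(I-(1-\alpha)P\big)^{-1}=\big(I+t_i(I-P)\big)^{-1}.$$
By reversibility we may define $p^i_x(v)=R_i(x,v)/d_v=R_i(v,x)/d_x$. We omit $i$ when it is fixed. Then
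$$\sum_v d_vp_x(v)=1,\qquad \sum_x d_xp_x(v)=1,\qquad (\mathrm{Deg}+t_i\mathcal L)\,p_x=e_x. \tag{1}$$
Here $\mathrm{Deg}$ is the degree matrix, $\mathcal L$ is the Laplacian, and $e_x$ is the indicator vector of $x$.

### 2.1 Two Properties of PageRank

Let $\Delta(u,v)=\sum_y d_y|p_y(u)-p_y(v)|$. This is the $\ell_1$ distance between rows $u$ and $v$ of $R_i$. Sums over $u\sim v$ range over ordered pairs of neighbors.

**Lemma 2.1.** *Let $\sigma_i=3\sqrt{2^{-i}\ln n}$. For every $x$,*
$$\sum_{u\sim v}|p_x(u)-p_x(v)|\le\sigma_i \qquad\text{and}\qquad \sum_{u\sim v}p_x(u)\Delta(u,v)\le\sigma_i .$$

*Proof.* Both sums are at most 2, which settles $i=0$. Let $i\ge1$ and $t=t_i\ge2^{i-1}$. Then $p=p_x$ is strictly positive.

Take the inner product of the last equation of (1) with $\ln p$. Since $p(x)\le1$, Jensen's inequality gives
$$t\sum_{uv\in E}(p(u)-p(v))\ln\frac{p(u)}{p(v)}=\ln p(x)+\sum_vd_vp(v)\ln\frac1{p(v)}\le\ln(2m)\le2\ln n.$$
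Now use $(a-b)\ln(a/b)\ge2(a-b)^2/(a+b)$ and $\sum_{uv\in E}(p(u)+p(v))=1$. Cauchy–Schwarz yields $\sum_{uv\in E}|p(u)-p(v)|\le\sqrt{\ln n/t}$, which proves the first claim.

For the second claim, let $h(u)\in[0,\ln n]$ be the entropy of row $u$ of $R_i$. That row is the mixture
$$R_i(u,\cdot)=\alpha e_u+(1-\alpha)\sum_vP(u,v)R_i(v,\cdot).$$
The entropy of a mixture exceeds the average entropy of its components by their average relative entropy to the mixture. By Pinsker's inequality,
$$\big((I-(1-\alpha)P)h\big)(u)\ge\frac{1-\alpha}2\sum_vP(u,v)\Delta(u,v)^2.$$
Multiply by $R_i(x,u)$ and sum over $u$. The left side becomes $\alpha h(x)$, so
$$\sum_{u\sim v}p_x(u)\Delta(u,v)^2\le 2\ln n/t.$$
Since $\sum_{u\sim v}p_x(u)=1$, Cauchy–Schwarz finishes the proof. ∎

PageRank started from all of $S$ may put very little mass on some nodes of $S$. The next lemma makes up the deficit with larger reset probabilities. For $g\ge0$, write $\|g\|=\sum_xd_xg(x)$.

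**Lemma 2.2.** *For $S\subseteq V$ and $J\ge1$, there are $g_0,\dots,g_J:V\to[0,1]$ such that*
$$\sum_{i=0}^JR_ig_i\ge\mathbf 1_S\ \text{ pointwise},\qquad\|g_J\|=\operatorname{vol}(S),\qquad\|g_i\|\le2^{i+1}\partial S\quad(i<J).$$

*Proof.* Let $g_J=\mathbf 1_S$. For $i<J$, let $g_i$ be the positive part of $(I-R_{i+1})\mathbf 1_S$, which is its restriction to $S$. We have
$$R_i-R_{i+1}=2^iR_i(I-P)R_{i+1}=\frac{2^i}{t_{i+1}}R_i(I-R_{i+1}).$$
Since $2^i\le t_{i+1}$ and $R_i$ is nonnegative, $(R_i-R_{i+1})\mathbf 1_S\le R_ig_i$. Summing over $i<J$ and using $R_0=I$ gives the first claim.

In the degree-weighted inner product, $I-P$ is positive semidefinite. Hence $I-R_{i+1}\preceq t_{i+1}(I-P)$, and
$$\|g_i\|=\langle\mathbf 1_S,(I-R_{i+1})\mathbf 1_S\rangle\le t_{i+1}\partial S.\qquad∎$$

### 2.2 Sampling the Pieces

We cannot afford a separate PageRank computation for each source. Instead we superpose many sources with random signs, and each node reads off the code of a source that dominates it.

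**Algorithm 1: SamplePieces$(J)$.** For each $i\in\{0,\dots,J\}$ and each level $\theta=2^j/((1+2\eta)k)\le1$, $j\ge0$, perform $\lceil C\eta^{-2}\log n\rceil$ independent trials as follows.

1. Each node $x$ independently becomes a *source* with probability $\min\{1,\eta\theta d_x/2\}$. It draws a uniform code $\chi(x)\in\{\pm1\}^M$, where $M=\lceil C\log n\rceil$.
2. A leader broadcasts a uniform threshold $\tau\in[(1-2\eta)\theta,(1-\eta)\theta]$.
3. For $a=1,\dots,M$, compute $Y_a=\sum_{\text{sources }x}\chi_a(x)\,p^i_x$.
4. A node $v$ with $|Y_a(v)|>\tau$ for all $a$ takes the label $(\operatorname{sign}Y_a(v))_{a\le M}$.
5. Split each label class into connected components. The components of volume at most $(1+5\eta)k$ are *pieces*.

For $J=O(\log n)$ there are $O(\log^3n)$ trials, and the pieces of one trial are disjoint.

**Lemma 2.3 (Cover).** *Fix $J\ge 1$ and a set $S$ with $\operatorname{vol}(S)\le k$ and $\phi(S)\le\eta2^{-J-1}$. With probability at least $1/2$, some family of pieces covers $S$ and satisfies*
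$$\sum_X\partial X=O\big(2^{-J/2}\operatorname{vol}(S)\log^{2.5}n\big).$$

*Proof.* Take the functions $g_i$ from Lemma 2.2. The assumption on $\phi(S)$ gives
$$\sum_i\|g_i\|\le(1+\eta)k,\qquad \sum_i\sigma_i\|g_i\|=O\big(2^{-J/2}\operatorname{vol}(S)\sqrt{\log n}\big). \tag{2}$$
For the analysis only, *mark* each source $x$ of a trial with parameters $(i,\theta)$ independently with probability $g_i(x)$. The class with label $\chi(x)$ is
$$X_x=\{v:z_x(v)>\tau\},\qquad\text{where } z_x(v)=\min_a\chi_a(x)Y_a(v).$$
Our family consists of the components of the sets $X_x$, over all marked sources of all trials. Splitting a set into components does not change its total boundary.

*Volume.* Condition on the sources and on $\tau$. The $M$ variables $\chi_a(x)Y_a(v)-p_x(v)$ are independent and symmetric. So if $p_x(v)\le\tau$, then $v\in X_x$ with probability at most $2^{-M}$. Thus w.h.p., for all sources of all trials,
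$$X_x\subseteq\{v:p_x(v)>\tau\}. \tag{3}$$
By (1), such a set has volume at most $1/\tau\le\frac{1+2\eta}{1-2\eta}k\le(1+5\eta)k$. Its components are therefore pieces.

*Boundary.* Let $b_x$ count the pairs $u\sim v$ with $p_x(u)>\theta/2$ and $z_x(v)\le\tau<z_x(u)$. Under (3), $\partial X_x\le b_x$.

The threshold $\tau$ is uniform on an interval of length $\eta\theta$, and
$$|z_x(u)-z_x(v)|\le\sum_{\text{sources }y}|p_y(u)-p_y(v)|.$$
Consequently,
$$\mathbb E[b_x\mid x\text{ is a source}]\le\frac1{\eta\theta}\sum_{\substack{u\sim v\\p_x(u)>\theta/2}}\Big(|p_x(u)-p_x(v)|+\frac{\eta\theta}2\Delta(u,v)\Big)\le\frac{\sigma_i}{\eta\theta}+\frac{\sigma_i}\theta .$$
The last step uses $1\le2p_x(u)/\theta$ on the second term, followed by Lemma 2.1.

A node $x$ is a marked source with probability at most $\eta\theta d_xg_i(x)/2$. So in one trial, the sum of $b_x$ over marked sources has expectation at most $\sigma_i\|g_i\|$. There are $O(\log^2n)$ trials for each $i$. By (2) and Markov's inequality, the total meets the claimed bound with probability at least $3/4$.

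*Coverage.* Fix $v\in S$. Lemma 2.2 says that
$$\sum_{i,x}d_xg_i(x)p^i_x(v)\ge1.$$
By (2), the terms with $p^i_x(v)\le1/((1+2\eta)k)$ sum to at most $\frac{1+\eta}{1+2\eta}\le1-\eta/2$. Every other term has $\theta<p_x^i(v)\le2\theta$ for exactly one level $\theta$. Let $w_{i,\theta}$ be the sum of the terms belonging to $(i,\theta)$. Then $\sum_{i,\theta} w_{i,\theta}\ge\eta/2$.

Consider such a term and a trial with parameters $(i,\theta)$. Since $\theta d_x<d_xp_x(v)\le1$, the node $x$ is a marked source with probability
$$\eta\theta d_xg_i(x)/2\ \ge\ \eta\, d_xg_i(x)p_x(v)/4.$$
Independently, the sum of $p_y(v)$ over the other sources has mean at most $\eta\theta/2$, by (1). It is therefore at most $\eta\theta$ with probability at least $1/2$.

If both events occur, then $z_x(v)>(1-\eta)\theta\ge\tau$, so $v\in X_x$. These joint events are disjoint for different $x$, because each such $x$ has $p_x(v)>\eta\theta$. Hence the trial covers $v$ with probability at least $\eta w_{i,\theta}/8$. The probability that all trials miss $v$ is at most $\exp(-C\log n/16)$. A union bound over $v$ completes the proof. ∎

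### 2.3 Time Complexity Analysis

**Lemma 2.4.** *For $J=O(\log n)$, SamplePieces can be implemented w.h.p. in $\tilde O(D+\sqrt n+2^{J/2})$ rounds, and also in $n^{o(1)}(D+\sqrt n)$ rounds.*

*Proof.* Components, volumes and boundaries are found in $\tilde O(D+\sqrt n)$ rounds per trial by standard aggregation (see Section 3.1).

The threshold $\tau$ is independent of the $Y_a$ and is uniform on an interval of length $\Omega(n^{-2})$. So additive accuracy $n^{-C}$ gives the exact labels w.h.p. It remains to apply $R_i$, for $i\ge1$, to a vector with this accuracy.

The first method is Chebyshev acceleration. Put $z=1/(1-\alpha)$ and $\rho=z-\sqrt{z^2-1}\le1/(1+\sqrt\alpha)$. Then
$$R_i=\frac{\alpha z}{\sqrt{z^2-1}}\Big(I+2\sum_{j\ge1}\rho^jT_j(P)\Big),$$
where $T_j$ is the $j$-th Chebyshev polynomial. The matrix $P$ is self-adjoint in the degree-weighted inner product, with spectrum in $[-1,1]$. Hence $O(2^{i/2}\log n)$ terms suffice.

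Each term takes $O(1)$ rounds, using $T_{j+1}(P)=2PT_j(P)-T_{j-1}(P)$. Over $j$ steps, a rounding error is multiplied by a Chebyshev polynomial of the second kind in $P$, which has norm at most $j+1$. So $O(\log n)$-bit numbers suffice.

The second method uses the solver of Forster et al. [21]. It solves a Laplacian system with polynomially bounded weights, to inverse-polynomial error, in $n^{o(1)}(D+\sqrt n)$ rounds. By (1), we need to solve $(\mathrm{Deg}+t_i\mathcal L)y=b$.

Take two copies of $G$ with edge weights $t_i$, and join the two copies of each $v$ by an edge of weight $d_v/2$. The network $G$ simulates this graph with constant overhead. Its Laplacian system with right-hand side $(b,-b)$ has the solution $(y,-y)$, up to an additive constant. Each node recovers $y(v)$ as half the difference of its two values. ∎

## 3 Connecting the Pieces

### 3.1 Setting and Primitives

Let $H$ be a graph whose nodes have polynomially bounded integer costs $c\ge1$ and profits $\pi\ge0$. The cost and profit of a set are sums over its nodes.

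We assume that $H$ is given as a minor of a network $\hat G$ with polylogarithmically many copies of each node of $G$. Two copies are adjacent in $\hat G$ when their originals are equal or adjacent. Thus $G$ simulates one round of $\hat G$ in $\tilde O(1)$ rounds.

By [22, 23], each of the following takes $\tilde O(D+\sqrt n)$ rounds on any minor of $\hat G$:

- identifying the components of a subgraph, and computing a sum or minimum over each component or over its incident edges;
- computing ancestor sums and subtree sums in a rooted forest;
- computing a 2-approximate shortest path forest from a set of sources.

For $U\subseteq V(H)$, let $\operatorname{dist}(U,u)$ be the least cost of a path from $U$ to $u$, not counting nodes of $U$. Give an edge $ab$ the length $c'(a)+c'(b)$, where $c'$ is $0$ on $U$ and equals $c$ elsewhere. The length of a path from $U$ then lies between its cost and twice its cost.

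We thus obtain a procedure **Forest$(U)$**. It builds a forest rooted at $U$ in which the path to each reachable node $u$ has a known cost
$$\lambda(u)\le4\operatorname{dist}(U,u).$$

We also use the following **prefix search**. Run Forest$(\{w\})$ inside a connected set $W\ni w$, and order $W$ by $\lambda$, breaking ties by identifier. Every prefix is connected and contains $w$. Binary search on the key finds the shortest prefix at which a monotone quantity reaches a target, using $O(\log n)$ evaluations of that quantity.

**Lemma 3.1.** *Let $B>0$ and $q=2^\ell$, with $1\le\ell=O(\log n)$. In $\tilde O(D+\sqrt n)$ rounds, some nodes of $H$ can be declared* good *so that:*

1. *Every good node lies in a connected set of profit at least $q$ and cost $O(\ell^2B)$. For any one good node, such a set can be output in the same time.*
2. *W.h.p., every connected set of cost at most $B$ and profit at least $4q$ contains a good node.*

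### 3.2 Description of the Algorithm

We maintain disjoint connected *groups* of nodes. The *mass* of a group is the total profit of the initial singleton groups merged into it. When a group is removed or dropped, its nodes remain in $H$.

**Algorithm 2: Connect$(B,q)$.** Put $\Lambda=300\ell B/q$. Every node $x$ with $c(x)\le\min\{B,\Lambda\pi(x)\}$ forms a singleton group. If its mass is at least $q$, declare $x$ good and remove the group.

For $i=0,\dots,\ell-1$, put $r=2^i\Lambda$ and call a group *light* if its mass is below $2^{i+1}$. Then do the following.

1. Run Forest from the union of all groups. The *cell* of a group consists of the nodes rooted in it that have $\lambda\le r$. A *hub* is a node of cost at most $B$ that lies in no cell.
2. Each light group whose cell is adjacent to another cell picks one edge to another cell. It buys the forest paths to the two ends of that edge. All other light groups *wait*.
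3. For each hub $z$, put $a_z=2+c(z)/r$. Use Lemma 3.2 to open some hubs and assign waiting groups to them. The groups assigned to $z$ buy $z$, and each buys a forest path in its own cell to a neighbor of $z$.
4. Drop the groups that are still waiting. Merge groups joined by picked edges or by a common hub, together with the nodes they bought.
5. If a merged group has mass at least $q$, declare all nodes of its constituent groups good, and remove it.

Call a waiting group and a hub *neighbors* if the hub is adjacent to the group's cell.

**Lemma 3.2.** *In $\tilde O(D+\sqrt n)$ rounds, one can open hubs and assign to each opened hub $z$ at least $a_z$ neighboring waiting groups, using each group at most once. W.h.p., every hub $z$ has fewer than $8a_z$ waiting neighbors afterwards.*

*Proof.* Initially all hubs are *candidates*. Let $K$ run through the powers of two, from one that is at least $|V(H)|$ down to 1. For each $K$, repeat the following $C\log n$ times.

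- Each candidate $z$ estimates its number of waiting neighbors within a factor 2. It retires permanently if the estimate is below $4a_z$.
- Each remaining candidate wakes independently with probability $1/(8K)$.
- An awake hub $z$ opens if it is the only awake neighbor of at least $a_z$ waiting groups.
- Every waiting group with an opened neighbor is assigned to one such neighbor and stops waiting.

The estimates are obtained w.h.p. from minima of $O(\log n)$ random values per group [24]. The count in the third step is exact, since each group reports over a single chosen edge. Thus the procedure uses $\tilde O(1)$ aggregations. An opened hub receives at least $a_z$ groups and has no waiting neighbor left.

We claim that at the start of stage $K$, every waiting group has at most $K$ candidate neighbors. This is true initially. Assume it at stage $K$, and consider a waiting group $A$ with more than $K/2$ candidate neighbors after a retirement step.

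Condition on one of them, $z$, waking. Each waiting neighbor of $z$ has another awake neighbor with probability at most $1/8$. By Markov's inequality, this happens to more than half of them with probability at most $1/4$. Since $z$ has at least $2a_z$ waiting neighbors, with probability at least $5/8$ it opens and is the only awake neighbor of $A$.

These events are disjoint for different $z$. So $A$ is assigned with probability at least $\frac K2\cdot\frac1{8K}\cdot\frac58=\frac5{128}$. After $C\log n$ repetitions, w.h.p. every waiting group has at most $K/2$ candidate neighbors, which proves the claim.

After the last stage, every hub with a waiting neighbor has retired. It had fewer than $8a_z$ waiting neighbors when it did so. ∎

### 3.3 Analysis

*Proof of Lemma 3.1.* The running time follows from Section 3.1 and Lemma 3.2.

At the start of phase $i$, the groups are disjoint and connected, and each has mass $\mu\in[2^i,q)$ and cost at most $(2i+1)\Lambda\mu$. This holds for $i=0$, and it is preserved for three reasons.

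- A merged group lies within the cells of its constituents and possibly one hub, which no other merged group uses.
- Every light group that is not dropped merges with another group, so its mass reaches $2^{i+1}$.
- Each light group pays at most $2r\le2\Lambda\mu$ for its purchases. At a hub, this is because at least $a_z>c(z)/r$ groups share the cost $c(z)$.

In particular, no group remains after the last phase.

*Part 1.* An initially good node suffices by itself. Otherwise, the node belongs to a constituent $A$ of a merge in some phase $i$.

The constituents are connected by picked edges or by a star. Apply prefix search to this structure, starting from $A$, with cells contracted and unit costs. It gives a connected subfamily containing $A$ with mass in $[q,2q)$. This subfamily has at most $2q/2^i$ members. Together with the paths of a spanning tree, and the hub if there is one, it costs at most
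$$(2i+1)\Lambda\cdot2q+2r\cdot 2q/2^i+B=O(\ell^2B).$$
Its profit is at least its mass.

*Part 2.* Let $T$ be connected, with cost at most $B$ and no good node. The nodes of $T$ that did not form initial groups have total profit at most $B/\Lambda$. Every other node of $T$ stays in a group, whose mass counts its profit, until that group is dropped.

Suppose that at least two groups dropped in phase $i$ meet $T$. For each such group $A$, follow a path in $T$ from $A$ to another one. Let $z$ be the first node of the path outside the cell of $A$.

That cell is adjacent to no other cell, so $z$ lies in no cell. Hence $z$ is a hub and $\lambda(z)>r$. The path up to and including $z$ therefore costs more than $r/4$. So either the part of $T$ in the cell of $A$ costs at least $r/8$, or $c(z)\ge r/8$.

Cells are disjoint, so the first case holds for at most $8B/r$ groups. In the second case, $z$ accounts for fewer than $8a_z\le136c(z)/r$ groups, and $z\in T$. In all cases, then, at most $1+144B/r$ groups dropped in phase $i$ meet $T$. Each has mass below $2^{i+1}$. Therefore
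$$\pi(T)\le\frac B\Lambda+\sum_{i<\ell}\Big(2^{i+1}+\frac{288B}\Lambda\Big)<3q.\qquad∎$$

## 4 Finding a Local Cluster

### 4.1 Description of the Algorithm

Given the pieces, form a graph $H$ with two kinds of nodes.

- A piece $X$ has cost $n\,\partial X$ and profit $0$. The cost is positive because $\operatorname{vol}(X)<2m$.
- A vertex $v$ of $G$ has cost $1$ and profit $d_v$.

Two pieces are adjacent if they intersect or are joined by an edge of $G$. A vertex is adjacent exactly to the pieces containing it. Using one copy of $V$ for each trial and one for the vertices, $H$ has the form required in Section 3.1.

**Algorithm 3: LocalCluster.** For each $1\le J\le\log_2k$, repeat the following $C\log n$ times.

1. Run SamplePieces$(J)$ and form $H$.
2. For each $q=2^\ell$ with $2\le q\le k$, put $B=Cnq\,2^{-J/2}\log^{2.5}n$. Run Connect$(B,q)$, and then run Forest from the good nodes.
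3. A vertex $v$ *accepts* $J$ if, for some $q$, it lies in a piece of cost at most $B$ and has $\lambda(v)\le4B$.

For the largest $J$ accepted by $s$, output the set given by Lemma 4.1. If $s$ accepts no $J$, output $\{s\}$.

### 4.2 Analysis

**Lemma 4.1.** *If $v$ accepts $J$, then in $\tilde O(D+\sqrt n)$ rounds one can output a connected $S\ni v$ with $\operatorname{vol}(S)\le(1+\varepsilon)k$ and $\phi(S)=O(2^{-J/2}\log^{4.5}n)$.*

*Proof.* Let $W\subseteq V(H)$ consist of a piece $X\ni v$ of cost at most $B$, the forest path from $v$ to a good node, and that good node's set from Lemma 3.1. Then $W$ is connected, with profit at least $q$ and cost $O(B\log^2n)$.

Vertices are pairwise nonadjacent in $H$, so every vertex in $W$ lies in a piece of $W$. Hence the union of these pieces has volume at least $q$. Pieces that share a vertex are adjacent, so the pieces of $W$ are connected in $H$ by themselves.

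Apply prefix search to these pieces, starting at $X$. Take the shortest prefix whose union $S$ has volume at least $\eta q$. Then $S$ is connected in $G$, contains $v$, and satisfies
$$\operatorname{vol}(S)\le\eta q+(1+5\eta)k\le(1+\varepsilon)k.$$
The boundary of a union is at most the sum of the boundaries. Thus $\phi(S)\le c(W)/(n\eta q)=O(2^{-J/2}\log^{4.5}n)$. ∎

**Lemma 4.2.** *W.h.p., every vertex $v$ with $d_v\le k$ accepts every $J\ge1$ for which $\phi_v(k)\le\eta2^{-J-1}$.*

*Proof.* Let $S^*$ attain $\phi_v(k)$. Since $\partial S^*\ge1$, we have $k\ge\operatorname{vol}(S^*)\ge2^{J+1}/\eta$. So the algorithm tries this $J$, and it tries the $q$ with $4q\le\operatorname{vol}(S^*)<8q$.

W.h.p., some repetition produces the cover of Lemma 2.3. Let $T$ consist of the vertices of $S^*$ and the covering pieces that meet $S^*$. Since $G[S^*]$ is connected and every one of its vertices is covered, $T$ is connected in $H$.

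The profit of $T$ is at least $4q$. Its vertices cost at most $n$ in total, which is no more than the cost of one piece. Hence $c(T)\le B$ when $C$ is large enough.

By Lemma 3.1, $T$ contains a good node, so $\lambda(v)\le4B$. Also, $v$ lies in a piece of $T$, which has cost at most $B$. A union bound over $v$ and $J$ finishes the proof. ∎

*Proof of Theorem 1.3.* If $\phi_s(k)>\eta/4$, any output meets the conductance bound, since $\phi(S)\le1$. Otherwise, Lemma 4.2 shows that $s$ accepts some $J$ with $2^{-J}=O(\phi_s(k))$, and Lemma 4.1 gives the guarantee. The running time follows from Lemmas 2.4 and 3.1, using $2^{J/2}\le\sqrt k$.

Only the final output step depends on $s$. Each $v$ can therefore take $\psi_v$ to be the bound of Lemma 4.1 for its largest accepted $J$, or $1$ if it accepts none. This proves item 1.

For item 2, run only the largest $J$ with $\phi\le\eta2^{-J-1}$, so that $2^{J/2}=\Theta(1/\sqrt\phi)$. Output $\{s\}$ if there is no such $J\ge1$. ∎

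### 4.3 A Centralized Polylogarithmic Approximation

We use Räcke's theorem [25] in the following form. For a capacitated graph, one can compute in polynomial time a distribution over polynomially many trees whose leaves are the vertices. Each tree edge has the capacity of the graph cut it induces. For every vertex set, the minimum tree cut separating it from the other leaves has expected capacity $O(\log n)$ times its cut capacity in the graph.

*Proof of Theorem 1.6.* Let $S^*$ attain $\phi=\phi_s(k)$. If $\operatorname{vol}(S^*)<8$, then $\{s\}$ suffices. Otherwise, guess $\gamma\in[\phi,2\phi]$ among the powers of two. Add a vertex $o$, join it to each $v$ with capacity $\gamma d_v$, and compute Räcke's trees.

For every tree edge, take its side $X$ not containing $o$. Its capacity is $\partial X+\gamma\operatorname{vol}(X)$. As pieces, use all connected components of the graphs $G[X]$ that have volume at most $C'k\log n$, for a suitable constant $C'$.

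In some tree, a set of edges of total capacity $O(\phi\operatorname{vol}(S^*)\log n)$ separates $S^*$ from $o$. The corresponding sets $X$ cover $S^*$. Their boundaries sum to $O(\phi\operatorname{vol}(S^*)\log n)$, and each has volume $O(k\log n)$. So their components are pieces.

Form $H$ from the pieces and run Connect sequentially, trying all powers of two for $q$ and $B$ in a polynomial range. As in Lemma 4.2, $s$ accepts for some $q$ with $B=O(nq\phi\log n)$. The proof of Lemma 4.1 then gives volume $O(k\log n)$ and conductance $O(B\log^2n/(nq))=O(\phi\log^3n)$. Return the best of $\{s\}$ and the sets found over all guesses. ∎

## 5 Lower Bounds

### 5.1 Number of Rounds

*Proof of Theorem 1.4.* Let $L=\lfloor c_0\sqrt{\phi n/\beta}\rfloor$ for a small constant $c_0$. By the hypothesis, we may assume $L\ge4\log_2n+4$. Put $k=\lceil16L/\phi\rceil$, and let $\Gamma$ be the least power of two exceeding $\beta k$.

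Alice and Bob hold sets $A,B\subseteq\{1,\dots,\Gamma\}$. Deciding whether these intersect requires $\Omega(\Gamma)$ bits of randomized communication [26]. Build a network from the following parts.

- There are $\Gamma$ paths with $L$ nodes each.
- There are *relays* $h_1,\dots,h_L$, where $h_j$ is adjacent to the $j$-th node of every path. The relays are, in order, the leaves of a balanced binary tree.
- There are complete binary trees $T_A$ and $T_B$ with $\Gamma$ leaves each. Every node of $T_A$ is adjacent to $h_1$, and every node of $T_B$ is adjacent to $h_L$.
- The root of $T_A$ is $s$. The root of $T_B$ is joined by one edge to a clique on $\lceil\sqrt{2L/\phi}\rceil+1$ nodes.
- Leaf $i$ of $T_A$ is adjacent to the first node of path $i$ exactly when $i\in A$. Leaf $i$ of $T_B$ is adjacent to the last node of path $i$ exactly when $i\in B$.

This uses $O(\beta L^2/\phi)\le n$ nodes. Attach the remaining nodes to $h_1$ as leaves. The diameter is $O(\log n)$.

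Suppose $i\in A\cap B$. Take the clique together with the route to it from $s$ through path $i$. This set is connected and has boundary at most $L+4(\log_2\Gamma+1)\le2L$. Its volume lies between $2L/\phi$ and $8L/\phi+8L\le k$. So $\phi_s(k)\le\phi$.

Suppose instead that $A\cap B=\emptyset$. A connected $S\ni s$ of volume at most $\beta k$ contains no relay, since relays have degree above $\beta k$. It therefore lies within $T_A$ and the paths indexed by $A$. Each of these nodes has degree at most 4 and an edge to a relay. So $\phi(S)\ge1/4$.

It remains to simulate a distributed algorithm. Assign positions as follows.

- The relay $h_j$ and the $j$-th node of each path have position $j$.
- The tree $T_A$ and the padding leaves have position 1.
- The tree $T_B$ and the clique have position $L$.
- An inner node of the relay tree has the position of its leftmost leaf.

Alice's input affects only position 1, and Bob's affects only position $L$. Only edges of the relay tree skip a position, and each position is skipped by at most one edge per tree level.

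After round $t$, Alice maintains the states at positions up to $L-1-t$, and Bob maintains those from $t+2$ on. To simulate the next round, Alice lacks only the messages on edges that skip position $L-1-t$. Bob knows the senders' states as long as $t\le L/2-1$. The symmetric statement holds for Bob.

Each round thus costs $O(\log^2n)$ bits, and Alice learns the answer of $s$. The number of rounds is therefore $\Omega(\min\{L,\Gamma/\log^2n\})=\Omega(L/\log^2n)$. ∎

On these networks, the conductance of an output set can be evaluated in $O(\log n)$ rounds. Taking $\phi$ to be a sufficiently small inverse polylogarithm shows that the guarantee of Theorem 1.3 requires $\tilde\Omega(\sqrt n)$ rounds, even with polylogarithmic slack in the volume.

### 5.2 Hardness of an Exact Quadratic Guarantee

We use the following consequence of [27, 28]. For every integer $K\ge1$ there is $\gamma\in(0,1)$ such that, given a set system on $N$ elements and an integer $t$, it is NP-hard to distinguish these two cases:

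- **Yes:** some $t$ sets cover all the elements.
- **No:** any family of at most $Kt$ sets misses at least $\gamma N$ elements.

We may assume that every element lies in some set.

**Lemma 5.1.** *Fix an integer $A\ge2$. Consider connected graphs $H$ with a root $s$ and polynomially bounded nonnegative integer costs and profits, where $c(s)\ge1$. It is NP-hard to distinguish the following cases: some connected $T\ni s$ has $\pi(T)\ge A\,c(T)$, or every connected $T\ni s$ has $c(T)\ge A\,\pi(T)$.*

*Proof.* Put $K=8A^2$, and choose an even constant $h$ with $(1-\gamma/2)^{-h/2}\ge K$.

Let $H_0$ be a single node of cost 0 and profit $2htA$. For $j\ge1$, the graph $H_j$ consists of:

- a root of cost $tN^j$;
- for each set, a node of cost $N^j$ adjacent to the root;
- for each element, a copy of $H_{j-1}$ whose root is adjacent to the nodes of the sets containing that element.

Only copies of $H_0$ carry profit. Take $H=H_h$, which has polynomial size.

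For a connected $T$ containing the root, let $f_j$ be the fraction of the $N^{h-j}$ copies of $H_j$ whose roots lie in $T$. Let $u_jtN^{h-j}$ be the number of level-$j$ set nodes in $T$. Connectivity gives $f_0\le\dots\le f_h$, and
$$c(T)=tN^h\sum_{j=1}^h(f_j+u_j),\qquad\pi(T)=2htA\,N^hf_0.$$

In the Yes case, use the cover in every copy. Then all $f_j$ and $u_j$ equal 1, so $\pi(T)=A\,c(T)$.

In the No case, at most a $u_j/K$ fraction of the copies of $H_j$ use more than $Kt$ sets. Every other copy that $T$ enters misses a $\gamma$ fraction of its subcopies. Thus
$$f_j-f_{j-1}\ge\gamma(f_j-u_j/K).$$
Put $F_i=\sum_{j=1}^if_j\ge if_0$. Summing the inequality gives $\sum_{j\le i}u_j\ge K(F_i-f_i/\gamma)$.

If $f_i\le\gamma F_i/2$ for some $i>h/2$, then $\sum_ju_j\ge KF_i/2\ge Khf_0/4$. Otherwise $F_{i-1}\le(1-\gamma/2)F_i$ for all $i>h/2$, so $F_h\ge KF_{h/2}\ge Khf_0/2$. Either way,
$$c(T)\ge tN^h\cdot Khf_0/4=A\,\pi(T).\qquad∎$$

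*Proof of Theorem 1.5.* Apply Lemma 5.1 with $A\ge2/\delta$, and put $Z=4|V(H)|^2$. Build $G$ from $H$ in two steps.

1. To each node $x$ with positive profit, attach by one edge a clique whose internal degrees sum to a value in $[Z\pi(x),3Z\pi(x)]$.
2. Join each node $x$ of $H$ to $Zc(x)$ nodes of one large clique $W$.

Let $k$ be the total volume outside $W$, and take $|W|=w=100k$. Then $k\le\sqrt m$. The edges of $H$ and the attaching edges of step 1 contribute at most $Z/2$ to the volume of any set.

In the Yes case, $T$ with its attached cliques has boundary at most $2Zc(T)$. Its volume is at least $AZc(T)$ and at most $k$. So $\phi_s(k)\le\delta$.

In the No case, let $S\ni s$ be connected with $\operatorname{vol}(S)\le m$. If $S$ avoids $W$, then $T=S\cap V(H)$ is connected in $H$. Hence $\partial S\ge Zc(T)$ and
$$\operatorname{vol}(S)\le Zc(T)+Z/2+3Z\pi(T)\le3Zc(T).$$

If $S$ contains $j\ge1$ nodes of $W$, then $j(w-1)\le m\le\binom w2+k$, so $j\le w/2+1$. Hence $\partial S\ge j(w/2-1)$, while $\operatorname{vol}(S)\le jw+2k\le1.02\,jw$.

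In both cases, $\phi(S)\ge1/3$. ∎

## 6 Conclusion

Every seed admits a quadratic guarantee for connected local clusters, up to logarithmic factors in conductance and a factor $1+\varepsilon$ in volume. On networks of diameter at most $\sqrt n$, the worst-case cost is $n^{1/2\pm o(1)}$ rounds, and it is $\tilde\Theta(\sqrt n)$ for volume bounds $k\le n$.

Three questions remain. Can the ratio of Theorem 1.6 be achieved in $\tilde O(D+\sqrt n)$ rounds? Can the slack in the volume be removed? What is the best polynomial-time ratio? We have shown only that it is superconstant, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, and that it is $O(\log^3n)$ with logarithmic volume slack.
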